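\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Leave-One-Out Matrix Entropy-Power Inequalities for Random and Low-Leverage Mixtures}
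\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether $m$ linear mixtures of $n$ independent sources reveal least about the individual sources when these are normal. This amounts to a leave-one-out form of the matrix entropy-power inequality. A sharp averaged version is proved for uniformly random real or complex matrices and sources of finite variance and entropy. In particular, the mean entropy of a random $m$-dimensional projection of i.i.d.\ sources is nondecreasing in $n$. For a fixed real matrix, the sharp inequality is proved when the sources have a spectral gap and all leverage scores and informational correlations are small. For arbitrary sources with densities it is proved up to a universal constant, and the sharp constant remains open. The Brunn--Minkowski analog is proved with the sharp constant for every real matrix.
\end{abstract}

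\section{Introduction}

Let $X=(X_1,\ldots,X_n)^t$ be a vector of independent sources with densities. Unless stated otherwise they are real, with zero means, finite variances and finite entropies. Let $\A$ be an $m\times n$ matrix of rank $m<n$ with columns $a_j$. For $T\subset[n]=\{1,\ldots,n\}$, write $\A_T$ and $X_T$ for the columns and the sources indexed by $T$. The subscript $-j$ stands for $T=[n]\setminus\{j\}$.

By the Cauchy--Binet formula, the matrix entropy-power inequality (EPI) of Zamir and Feder~\cite{ZF93} can be written as
\begin{equation}\label{mepi}
e^{2h(\A X)}\geq\sum_{|T|=m}e^{2h(\A_TX_T)}.
\end{equation}
Rioul and Zamir~\cite{RZ19} call $X_j$ \emph{present} if $a_j\neq0$, and \emph{recoverable} if it is a linear function of $\A X$. They show that~\eqref{mepi} is tight exactly when every source that is present but unrecoverable is normal.

When $\A$ is in general position no source is recoverable, although the mixtures say something about each of them. Linfoot's informational correlation~\cite{Linfoot57}, given by
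\begin{equation}
r_j^2=1-e^{-2I(X_j;\A X)},
\end{equation}
measures how much. It equals $0$ for an absent source and $1$ for a recoverable one. For normal sources it is the \emph{leverage score}
\begin{equation}\label{leverage}
p_j=\Var(X_j)\;a_j^t\Cov(\A X)^{-1}a_j,
\end{equation}
and the leverage scores always add up to $m$. \emph{Can other sources be less recoverable than normal ones?} They cannot if
\begin{equation}\label{main}
\sum_{j=1}^n r_j^2\geq m.
\end{equation}
Since $I(X_j;\A X)=h(\A X)-h(\A_{-j}X_{-j})$, this is the same as
\begin{equation}\label{loo}
e^{2h(\A X)}\geq\frac1{n-m}\sum_{j=1}^n e^{2h(\A_{-j}X_{-j})}.
\end{equation}

The two extreme cases are known. For $m=n-1$, \eqref{loo} is the matrix EPI~\eqref{mepi}. For $m=1$, it is the inequality of Artstein, Ball, Barthe and Naor~\cite{ABBN04}, which gives the monotonicity of entropy in the central limit theorem. For the other values of $m$, the best result we know of is the vector form of that inequality~\cite{MB07,MG19}, namely $\sum_j(1-e^{-2I(X_j;\A X)/m})\geq1$. It is not tight for normal sources, and it is already satisfied when every $I(X_j;\A X)$ equals $1/2$. By contrast, \eqref{main} requires at least $\frac12\log\frac n{n-m}$ on average. The extensions of~\eqref{mepi} in~\cite{AJN19,ACZ22} compare mixtures with independent blocks of sources, not with overlapping mixtures. The results of~\cite{BG15,Reeves17,Maitre26} bound the distance of a mixture to normality, but not the effect of one more source.

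In this paper, we first prove a sharp average of~\eqref{loo}, in logarithmic form, over a uniformly random $\A$. It holds for all $m<n$ and for real or complex sources, and we determine its equality case. We then turn to fixed real matrices. We prove~\eqref{loo}, with a remainder term, for sources with Poincar\'e constant $R$ when all $p_j$ and $r_j^2$ are at most $1/(50\sqrt R)$. For arbitrary matrices and sources we prove~\eqref{loo} with $n-m$ multiplied by a universal constant, and we prove its analog for volumes with the sharp constant. We have not been able to decide whether~\eqref{loo} itself holds without any restriction. An application to overloaded mixtures closes the paper.

\section{Monotonicity for a Random Mixing Matrix}\label{random}

A \emph{Haar} matrix is a random matrix that is uniformly distributed among the matrices of its size with orthonormal rows. It is always taken independent of $X$.

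\begin{definition}
For $|T|\geq m$, the \emph{mean projection entropy} of $X_T$ is $\bar h(T)=h(\U X_T\mid\U)$, where $\U$ is an $m\times|T|$ Haar matrix.
\end{definition}

This is finite, by~\eqref{mepi} and the finiteness of the variances.

\begin{theorem}\label{thm-haar}
Let $\beta_T\geq0$ be weights on the sets with $|T|\geq m$, such that $\sum_{T\ni j}\beta_T=1$ for every $j$. Then
\begin{equation}\label{frac}
\bar h([n])\geq\sum_T\beta_T\frac{|T|}n\,\bar h(T).
\end{equation}
In particular,
\begin{equation}\label{haarloo}
\bar h([n])\geq\frac1n\sum_{j=1}^n\bar h([n]\setminus\{j\}),
\end{equation}
so that for i.i.d.\ sources and fixed $m$, $\bar h([n])$ is nondecreasing in $n\geq m$.
\end{theorem}

The proof combines the variance drop lemma of~\cite{ABBN04,MB07} with matrix weights on the scores, as in the matrix Fisher information inequality~\cite{Zamir98}. The new point is that these weights become scalars on average.

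\subsection{Pass to Fisher information}\label{flow}

Let $N$ be an independent standard normal vector, and set
\begin{equation}
X(\tau)=e^{-\tau}X+\sigma N,\qquad\sigma^2=1-e^{-2\tau}.
\end{equation}
The score of a vector $Y$ with density $f$ is $\rho=-\nabla\log f(Y)$, and its Fisher matrix is $\J(Y)=\E\rho\rho^t$. For a fixed $\A$ with orthonormal rows, de Bruijn's identity~\cite{Barron86,CS91} reads
\begin{equation}\label{debruijn}
h(\A X)=\frac m2\log2\pi e-\int_0^\infty\!\bigl(\tr\J(\A X(\tau))-m\bigr)\,d\tau.
\end{equation}
The integrand is at least $-e^{-2\tau}\E\|X\|^2$, as one sees by expanding $\E\|\rho-Y\|^2\geq0$. Hence~\eqref{debruijn} may be averaged over~$\A$.

Fix $\tau>0$, write $X$ for $X(\tau)$, and put
\begin{equation}
Y=\A X,\qquad Y_T=\A_TX_T,\qquad\K_T=\A_T\A_T^t.
\end{equation}
We only use sets $T$ for which $\K_T$ is invertible. Let $\rho,\rho_T$ be the scores of $Y,Y_T$, and let $\J,\J_T$ be their Fisher matrices. The densities are smooth and positive. The score $\rho=\E[\A N|Y]/\sigma$ and its Jacobian $(\I-\Cov(\A N|Y))/\sigma^2$ have moments of all orders, and likewise for $\rho_T$. This justifies the integrations by parts below, and the standard identities
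\begin{equation}\label{score}
\E\rho=0,\qquad\E\rho Y^t=\I,\qquad\E[\rho_T|Y]=\rho.
\end{equation}

\subsection{Combine the scores with matrix weights}

Every square-integrable vector function $f(X)$ has an orthogonal Hoeffding decomposition $f=\sum_{S\subset[n]}f^S$~\cite{ES81}. Here $f^S$ depends only on $X_S$, and has zero mean in each $X_j$, $j\in S$.

\begin{lemma}[Variance drop~\cite{MB07}]\label{drop}
If each $f_T$ is a zero-mean square-integrable function of $X_T$, then $\E\|\sum_T\beta_Tf_T\|^2\leq\sum_T\beta_T\E\|f_T\|^2$.
\end{lemma}
\begin{IEEEproof}
For each $S\neq\emptyset$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\E\Bigl\|\sum_{T\supset S}\beta_Tf_T^S\Bigr\|^2\leq\Bigl(\sum_{T\supset S}\beta_T\Bigr)\sum_{T\supset S}\beta_T\E\|f_T^S\|^2.
\end{equation}
The first factor on the right is at most $1$. Now sum over $S$.
\end{IEEEproof}

We have $\sum_T\beta_T\K_T=\sum_ja_ja_j^t=\I$. By~\eqref{score},
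\begin{equation}\label{proj}
\rho=\E\Bigl[\sum_T\beta_T\K_T\rho_T\Bigm|Y\Bigr].
\end{equation}
The matrix $\U_T=\K_T^{-1/2}\A_T$ has orthonormal rows, and $\J(\U_TX_T)=\K_T^{1/2}\J_T\K_T^{1/2}$. Conditional expectation is a contraction, so Lemma~\ref{drop} applied to $f_T=\K_T\rho_T$ yields
\begin{equation}\label{fii}
\tr\J\leq\sum_T\beta_T\tr\bigl(\K_T\,\J(\U_TX_T)\bigr).
\end{equation}

\subsection{Average over the matrix}\label{average}

Now let $\A$ be Haar, with the Fisher matrices computed for each value of $\A$. Almost surely $\K_T$ is invertible for all $|T|\geq m$. For any orthogonal matrix $\OO$, replacing $\A_T$ by $\A_T\OO$ preserves its law, fixes $\K_T$, and sends $\U_T$ to $\U_T\OO$. Therefore $\U_T$ is Haar and is \emph{independent} of $\K_T$.

The $n$ matrices $a_ja_j^t$ are identically distributed and add up to $\I$, so $\E\K_T=\frac{|T|}n\I$. Thus~\eqref{fii} gives
\begin{equation}
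\E\tr\J(\A X)\leq\sum_T\beta_T\frac{|T|}n\,\E\tr\J(\U_TX_T).
\end{equation}
The weights $\beta_T|T|/n$ add up to $1$. Integrating in $\tau$ and using~\eqref{debruijn} proves~\eqref{frac}. The choice $\beta_T=1/(n-1)$ for $|T|=n-1$ gives~\eqref{haarloo}.

\section{When Equality Holds}

\begin{theorem}\label{thm-eq}
For $m<n$, \eqref{haarloo} is an equality if and only if the sources are normal with a common variance.
\end{theorem}
\begin{IEEEproof}
For such sources $\bar h(T)$ does not depend on $T$, so the condition is sufficient.

Suppose that~\eqref{haarloo} is an equality. Then for some $\tau>0$, \eqref{fii} is an equality for almost every $\A$. We may assume that any $n-1$ columns of $\A$ span $\R^m$ and that $a_i^ta_j\neq0$ for all $i,j$.

Equality in~\eqref{fii} means that the conditioning in~\eqref{proj} can be dropped and that Lemma~\ref{drop} is tight. For $|S|\geq2$, the first factor on the right of~\eqref{cs} is $(n-|S|)/(n-1)<1$, so all the components $f_T^S$ vanish. For $S=\{i\}$, the components $f_T^S$ with $T\ni i$ must coincide. Hence
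\begin{equation}\label{additive}
\rho=\sum_i\rho^{\{i\}},\qquad(\K_{-j}\rho_{-j})^{\{i\}}=\rho^{\{i\}}\quad(i\neq j).
\end{equation}

View $\rho$ as a smooth function on $\R^m$. The first identity shows that $\partial_{a_j}\partial_{a_i}\rho=0$ for $j\neq i$. These $a_j$ span $\R^m$, so each $\partial_{a_i}\rho$ is constant. Thus $\rho$ is affine and $Y$ is normal. By Cram\'er's decomposition theorem, all the sources are normal.

Let $s_j=\Var X_j(\tau)$, $\CC=\Cov Y$ and $\CC_j=\CC-s_ja_ja_j^t$. The second identity in~\eqref{additive} now reads $\K_{-j}\CC_j^{-1}a_i=\CC^{-1}a_i$ for all $i\neq j$. It follows that $\CC_j=\CC\K_{-j}$, that is,
\begin{equation}\label{eigen}
\CC a_j=a_js_j.
\end{equation}
Eigenvectors of $\CC$ that are not orthogonal share their eigenvalue. So the $s_j$ are equal, and so are the variances at $\tau=0$.
\end{IEEEproof}

\section{Complex Sources and Matrices}

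As in~\cite{RZ19}, identify $\C$ with $\R^2$, and write $\widehat\A$ for the real $2m\times2n$ matrix that represents a complex matrix $\A$. The sources are not assumed to be circularly symmetric.

\begin{theorem}\label{thm-complex}
Theorem~\ref{thm-haar} holds for complex sources and complex Haar matrices. For $m<n$, \eqref{haarloo} is an equality if and only if the sources are circularly symmetric normal with a common variance.
\end{theorem}
\begin{IEEEproof}
The complex matrix EPI of~\cite{RZ19} shows that $\bar h(T)$ is finite. Take $N$ standard normal in $\R^{2n}$. Then \eqref{debruijn}--\eqref{fii} hold for $\widehat\A$, with $2m$ in place of $m$. In \S\ref{average}, take $\OO$ unitary. Again $\U_T$ is Haar and independent of $\K_T=\A_T\A_T^\dag$, and $\E\widehat\K_T=\frac{|T|}n\I_{2m}$. This proves the inequalities.

The stated condition is clearly sufficient for equality. Conversely, the proof of Theorem~\ref{thm-eq} applies with derivatives along both columns of each $\widehat a_j$, and shows that the sources are normal. If $\Sig_j$ is the $2\times2$ covariance matrix of $X_j(\tau)$, then~\eqref{eigen} becomes $\CC\widehat a_j=\widehat a_j\Sig_j$. With $c=a_i^\dag a_j$ and $i\neq j$, we get
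\begin{equation}
\widehat c\,\Sig_j=\widehat a_i^{\,t}\CC\widehat a_j=\Sig_i\,\widehat c.
\end{equation}
This holds for almost every $\A$, and $c$ is almost surely nonzero with a uniform phase. So $\Sig_i=\OO\Sig_j\OO^t$ for every plane rotation $\OO$. Hence all the $\Sig_j$ are the same multiple of $\I_2$.
\end{IEEEproof}

\section{Fixed Matrices With Small Leverage}

We return to real sources. For a fixed $\A$, the matrices $\K_T$ in~\eqref{fii} cannot be averaged out. We compensate for this with a spectral gap.

\begin{definition}
The sources have \emph{Poincar\'e constant} $R$ if $\Var\phi(X_j)\leq R\Var(X_j)\,\E\phi'(X_j)^2$ for all $j$ and all smooth $\phi$.
\end{definition}

Necessarily $R\geq1$, and one may take $R=12$ for log-concave sources~\cite{Bobkov99}. Put $q_j=1-p_j$. Let $D$ be the divergence of $\A X$ from the normal law with the same covariance, and define $D_{-j}$ in the same way for $\A_{-j}X_{-j}$.

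\begin{theorem}\label{thm-fixed}
Let the sources have Poincar\'e constant $R$.
\begin{itemize}
\item[(a)] If $p_j\leq1/(7\sqrt R)$ for all $j$, then
\begin{equation}\label{linear}
\sum_jq_jD_{-j}\geq\Bigl(n-m+\frac1{14\sqrt R}\Bigr)D.
\end{equation}
\item[(b)] If $p_j$ and $r_j^2$ are at most $1/(50\sqrt R)$ for all $j$, then
\begin{equation}\label{power}
\sum_jr_j^2\geq m+\frac D{3\sqrt R}.
\end{equation}
In that case~\eqref{loo} holds, with equality if and only if all the sources present in $\A X$ are normal.
\end{itemize}
\end{theorem}

The thresholds do not involve $m$ or $n$, so $m$ may be proportional to $n$. For instance, \eqref{linear} holds for all log-concave sources when $\max_jp_j\leq1/25$. The proof takes five steps.

\subsection{Normalize}

Scaling the sources and left-multiplying $\A$ by an invertible matrix, we may assume that $\Var X_j=1$ and $\A\A^t=\I$. Then $p_j=\|a_j\|^2$ and $\sum_jq_j=n-m$. The matrix $\K_{-j}=\I-a_ja_j^t$ has determinant $q_j$ and inverse $\I+a_ja_j^t/q_j$. Hence
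\begin{equation}\label{eps}
\varepsilon_j:=D_{-j}-D=I(X_j;\A X)+\tfrac12\log q_j.
\end{equation}
Let $p\leq1/5$ be an upper bound on the $p_j$, and put $q=1-p$.

Fix $\tau>0$ and use the notation of \S\ref{flow}. The sources $X_j(\tau)$ have unit variance and Poincar\'e constant $e^{-2\tau}R+\sigma^2\leq R$. Define the relative scores
\begin{equation}
\xi=\rho-Y,\qquad\xi_{-j}=\rho_{-j}-\K_{-j}^{-1}Y_{-j}.
\end{equation}
By~\eqref{score}, $\E\xi Y^t=0$ and $\E\xi\xi^t=\J-\I$, so $\J\succeq\I$. Put
\begin{align}
F&=\E\|\xi\|^2=\tr\J-m,\\
F_{-j}&=\E\,\xi_{-j}^t\K_{-j}\xi_{-j}=\tr(\K_{-j}\J_{-j})-m.
\end{align}
By~\eqref{debruijn}, the integrals of $F$ and $F_{-j}$ over $\tau$ are $D$ and $D_{-j}$.

\subsection{Remove one source}

Let $\E_j$ denote expectation over $X_j$ alone, and define
\begin{gather}
\alpha_j=\E(a_j^t\xi)^2,\qquad\lambda_j=\E[X_j\,a_j^t\xi],\\
V_j=\E\|\xi-\E_j\xi\|^2,\\
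g_j=q_j(F_{-j}-F)+\alpha_j-2\lambda_j,\qquad G=\sum_jg_j.\label{g}
\end{gather}
The $X_j$ are orthonormal, and $\E[X_j\xi]=\E[X_j(\xi-\E_j\xi)]$. Therefore
\begin{equation}\label{sums}
\begin{gathered}
\sum_j\alpha_j=F,\qquad\sum_j\lambda_j=\E Y^t\xi=0,\\
\lambda_j^2\leq p_jV_j,\qquad\sum_j\lambda_j^2\leq pF.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem-g}
For every $j$, $g_j\geq q_jV_j$.
\end{lemma}
\begin{IEEEproof}
Put $v=\E_j\xi$. Since $\xi_{-j}$ does not depend on $X_j$, \eqref{score} gives
\begin{equation*}
\E v^t\xi_{-j}=\E\,\xi^t\bigl(\rho-\K_{-j}^{-1}(Y-a_jX_j)\bigr)=F+\lambda_j/q_j.
\end{equation*}
Moreover,
\begin{equation*}
\E v^t\K_{-j}^{-1}v=\E\|v\|^2+\E(a_j^tv)^2/q_j\leq F-V_j+\alpha_j/q_j.
\end{equation*}
Substitute both into $F_{-j}\geq2\E v^t\xi_{-j}-\E v^t\K_{-j}^{-1}v$.
\end{IEEEproof}

We have $V_j=\sum_{S\ni j}\E\|\xi^S\|^2$ and $\xi^\emptyset=0$. So Lemma~\ref{lem-g} yields
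\begin{equation}\label{GM}
G\geq q(F+M),\quad\text{where }M=\sum_{|S|\geq2}(|S|-1)\E\|\xi^S\|^2.
\end{equation}
We need $G\geq F$. The factor $q$ must therefore be paid for by $M$, which measures how far the score is from being additive.

\subsection{Use the spectral gap}

The next lemma rests on the projection method of Johnson and Barron~\cite{JB04}. The idea of keeping the Fisher matrix inside the norm, as in~\eqref{jb}, is due to Maitre~\cite{Maitre26}, who treats i.i.d.\ sums of vectors. In our setting the matrix $\J_{-j}$ changes with $j$, and we control it by $g_j$ itself.

\begin{lemma}\label{lem-gap}
$G\geq q(1+\theta_0)F$, where $\theta_0=1/(2+14Rp)$.
\end{lemma}
\begin{IEEEproof}
We may assume $F>0$. Define $\theta$ by $G=q(1+\theta)F$. By~\eqref{GM}, $0\leq M\leq\theta F$, and we may also assume $\theta<1$.

Consider the zero-mean functions
\begin{equation}
w_j(X_j)=\J a_jX_j-\E[\rho|X_j],
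\end{equation}
and put $\W_j=\E w_jw_j^t$. The $w_j$ are the first-order Hoeffding components of $\J Y-\rho$, whose covariance is $\J^2-\J$. Its other components are the $-\xi^S$ with $|S|\geq2$. Hence
\begin{equation*}
\sum_j\W_j=\J^2-\J-\sum_{|S|\geq2}\Cov\xi^S.
\end{equation*}
Put $L=\sum_j\tr(\J^{-1}\W_j)$ and $\B_j=\J^{-1}\W_j\J^{-1}$. Since $\J\succeq\I$,
\begin{equation}\label{L}
(1-\theta)F\leq L\leq F,\qquad\B_j\preceq\I,\qquad\sum_j\tr\B_j\leq F.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{twofactors}
L^2\leq\sum_j\E\,w_j^t\J_{-j}^{-1}w_j\;\cdot\;\sum_j\tr(\J_{-j}\B_j).
\end{equation}

\emph{First factor.} The Jacobian of $\rho$ is symmetric, so $\partial_{a_j}\rho=\nabla(a_j^t\rho)$. Integrating by parts in $Y_{-j}$ gives, for almost every $x$,
\begin{equation*}
\frac d{dx}\E\,\rho(Y_{-j}+a_jx)=\E\bigl[\bigl(a_j^t\rho(Y_{-j}+a_jx)\bigr)\rho_{-j}\bigr].
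\end{equation*}
Write $\rho=\E[\rho|X_j]+\E_j\rho+\zeta_j$, where $\zeta_j$ is the sum of the $\xi^S$ with $j\in S$ and $|S|\geq2$. On the right side above, the first of these three terms contributes $0$. The second contributes $\E[(a_j^t\rho)\rho_{-j}]=\J a_j$. Thus
\begin{equation*}
w_j'(X_j)=-\E[(a_j^t\zeta_j)\rho_{-j}\mid X_j].
\end{equation*}
Given $X_j$, the coordinates of $\J_{-j}^{-1/2}\rho_{-j}$ are orthonormal. The inequalities of Poincar\'e and Bessel then give
\begin{equation}\label{jb}
\E\|\J_{-j}^{-1/2}w_j\|^2\leq R\,\E\|\J_{-j}^{-1/2}w_j'\|^2\leq R\,\E(a_j^t\zeta_j)^2.
\end{equation}
Since $\sum_j\E\|\zeta_j\|^2=\sum_{|S|\geq2}|S|\,\E\|\xi^S\|^2\leq2M$, the first factor in~\eqref{twofactors} is at most $2Rp\,\theta F$.

\emph{Second factor.} By~\eqref{score}, $\Del_j=\J_{-j}-\J\succeq0$. By~\eqref{sums} and Lemma~\ref{lem-g}, $2\lambda_j\leq2\sqrt{pg_j/q}\leq g_j+p/q$. Hence
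\begin{align*}
q^2\tr\Del_j&\leq q_j\tr(\K_{-j}\Del_j)=q_j(F_{-j}-F+\alpha_j+p_j)\\
&\leq g_j+2\lambda_j+p\leq2g_j+2p/q.
\end{align*}
Also $\tr(\Del_j\B_j)\leq\tr\Del_j\cdot\min(1,\tr\B_j)$ by~\eqref{L}. So the second factor is
\begin{align*}
L+\sum_j\tr(\Del_j\B_j)&\leq F+\frac{2G}{q^2}+\frac{2p}{q^3}F\\
&\leq\Bigl(1+\frac4q+\frac{2p}{q^3}\Bigr)F\leq7F,
\end{align*}
where we used $\theta<1$ and $p\leq1/5$.

Now~\eqref{L} and~\eqref{twofactors} give $1-2\theta\leq(1-\theta)^2\leq14Rp\,\theta$, that is, $\theta\geq\theta_0$.
\end{IEEEproof}

\subsection{Integrate in time}

Let a bar denote the integral over $\tau\in(0,\infty)$. The Gaussian logarithmic Sobolev inequality says that $F(\tau)\geq2\int_\tau^\infty F$. As in~\cite{OV00}, it follows that
\begin{equation*}
\int_0^\infty\!\sqrt F\,d\tau\leq\int_0^\infty\!F(\tau)\Bigl(2\int_\tau^\infty\!F\Bigr)^{-1/2}d\tau=\sqrt{2D},
\end{equation*}
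with the convention $0/0=0$. By~\eqref{sums} and Minkowski's inequality, the $\lambda_j$ are integrable and
\begin{equation}\label{barsums}
\sum_j\bar\alpha_j=D,\qquad\sum_j\bar\lambda_j=0,\qquad\sum_j\bar\lambda_j^2\leq2pD.
\end{equation}
Integrating~\eqref{g} and Lemmas~\ref{lem-g} and~\ref{lem-gap}, we obtain
\begin{gather}
q_j\varepsilon_j=\bar g_j-\bar\alpha_j+2\bar\lambda_j,\qquad\bar g_j\geq0,\label{each}\\
\sum_jq_j\varepsilon_j=\bar G-D,\qquad\bar G\geq q(1+\theta_0)D.\label{total}
\end{gather}
For $p=1/(7\sqrt R)$,
\begin{equation*}
q(1+\theta_0)-1=\frac{1-3p-14Rp^2}{2+14Rp}\geq\frac{2/7}{4\sqrt R}.
\end{equation*}
This proves~\eqref{linear}.

\subsection{Return to entropy powers}

Take $p=1/(50\sqrt R)$. Under the hypotheses of (b), both $I(X_j;\A X)$ and $-\frac12\log q_j$ lie in $[0,\eta]$, where $\eta=p/(2q)$. So $|\varepsilon_j|\leq\eta$ by~\eqref{eps}. The second derivative of $e^{-2x}$ is at most $4$ for $x\geq0$. Hence $1-r_j^2\leq q_j-2q_j\varepsilon_j+2\varepsilon_j^2$, and
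\begin{equation}\label{taylor}
\frac12\Bigl(\sum_jr_j^2-m\Bigr)\geq\bar G-D-\sum_j\varepsilon_j^2.
\end{equation}
Multiplying~\eqref{each} by $\varepsilon_j$ gives
\begin{equation*}
q\varepsilon_j^2\leq\eta(\bar g_j+\bar\alpha_j)+\frac q2\varepsilon_j^2+\frac2q\bar\lambda_j^2.
\end{equation*}
By~\eqref{barsums} and $q\geq0.98$,
\begin{equation*}
\sum_j\varepsilon_j^2\leq\frac p{q^2}(\bar G+9D)\leq1.1\,p\,\bar G+9.5\,pD.
\end{equation*}
Using~\eqref{total} and $\theta_0\leq1/2$, the right side of~\eqref{taylor} is at least
\begin{equation*}
\bigl[(1-2.1p)(1+\theta_0)-1-9.5p\bigr]D\geq(\theta_0-12.7p)D.
\end{equation*}
Finally, $\theta_0/p=1/(2p+14Rp^2)\geq21.9$. Therefore $\sum_jr_j^2-m\geq18pD$, which implies~\eqref{power}.

Equality in~\eqref{loo} thus forces $D=0$. By Cram\'er's theorem, all the sources present are then normal. Conversely, in that case $r_j^2=p_j$ for all $j$, and equality holds. This completes the proof of Theorem~\ref{thm-fixed}.

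\begin{remark}
The hypothesis on $r_j^2$ often reduces to one on $p_j$. Suppose that the normalized sources have positive densities $f_i$ with $(-\log f_i)''\leq\kappa$. Let $e^{-\varphi}$ be the density of $Z=\K_{-j}^{-1/2}Y_{-j}$ at $\tau=0$. Mixtures of log-convex functions are log-convex, so $\varphi(z)-\kappa\|z\|^2/2$ is concave. With $b=\K_{-j}^{-1/2}a_j$, Jensen's inequality gives
\begin{equation*}
h(Z+bX_j)\leq\E\varphi(Z+bX_j)\leq h(Z)+\kappa\|b\|^2/2.
\end{equation*}
Hence $r_j^2\leq2I(X_j;\A X)\leq\kappa p_j/q_j$. For logistic sources, for example, \eqref{loo} holds for every matrix whose leverage scores are below an absolute constant.
\end{remark}

\section{Arbitrary Fixed Matrices}

\subsection{Entropy, up to a universal constant}

The next result needs no moment, entropy or leverage assumption. It is most informative when $m$ is close to $n$. The proof uses the transport to normal variables of~\cite{Rioul17,RZ19}, together with the following form of Dudley's chaining bound.

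\begin{lemma}[{see~\cite[Thms.~8.1.3 and~8.3.18]{Vershynin18}}]\label{dudley}
There is a universal constant $C_0$ such that, for any $\mathcal S\subset\{0,1\}^T$ of VC dimension at most $k$, any $\delta\in\R^T$, and i.i.d.\ standard normal $N_j$,
\begin{equation*}
\E\max_{s\in\mathcal S}\sum_{j\in T}\delta_js_jN_j\leq C_0\sqrt k\,\|\delta\|.
\end{equation*}
\end{lemma}
Indeed, let $\mu(j)=\delta_j^2/\|\delta\|^2$. The $\epsilon$-covering number of $\mathcal S$ in $L^2(\mu)$ is at most $(2/\epsilon)^{O(k)}$ for $0<\epsilon<1$, and one inserts this in the entropy integral.

\begin{theorem}\label{thm-const}
There is a universal constant $C$ such that, for every real $m\times n$ matrix $\A$ of rank $m$ and all independent real sources with densities,
\begin{equation}\label{const}
\sum_je^{-2I(X_j;\A X)}\leq C\,(n-m).
\end{equation}
Moreover, there are independent normal sources $X_j^*$, with suitable variances, such that for every $j$
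\begin{equation}\label{compare}
I(X_j;\A X)\geq I(X_j^*;\A X^*)-\tfrac12\log(2C).
\end{equation}
\end{theorem}
Inequality~\eqref{main} is the statement that $C=1$ works in~\eqref{const}.
\begin{IEEEproof}
Let $X'$ be a conditionally independent copy of $X$ given $\A X$. Then $X-X'\in\ker\A$. Let $\psi_j$ be the nondecreasing map that makes $N_j=\psi_j(X_j)$ standard normal. Put $N_j'=\psi_j(X_j')$ and $\delta_j=\E|N_j-N_j'|$. By data processing and the maximum entropy property of the Laplace law,
\begin{equation*}
I(X_j;\A X)\geq I(N_j;N_j')\geq\tfrac12\log(2\pi e)-\log(2e\delta_j).
\end{equation*}
That is, $1-r_j^2\leq(2e/\pi)\,\delta_j^2$.

Fix $T\subset[n]$. Let $k(T)$ be the dimension of the projection of $\ker\A$ on the coordinates in $T$, and let
\begin{equation*}
\mathcal S=\bigl\{(\mathbf 1_{v_j>0})_{j\in T}:v\in\ker\A\bigr\}.
\end{equation*}
On $\ker\A$, any $k(T)+1$ of these coordinates satisfy a relation $\sum c_jv_j=0$ with some $c_j>0$. This excludes the pattern $(\mathbf 1_{c_j>0})$ on those coordinates. So $\mathcal S$ has VC dimension at most $k(T)$.

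The pair $(X,X')$ is exchangeable and $\psi_j$ is nondecreasing. Hence $\delta_j=2\E[(N_j-N_j')\mathbf 1_{X_j>X_j'}]$. Both $N$ and $-N'$ are standard normal vectors, so Lemma~\ref{dudley} gives
\begin{equation*}
\|\delta_T\|^2\leq4\,\E\max_{s\in\mathcal S}\sum_{j\in T}\delta_js_jN_j\leq4C_0\sqrt{k(T)}\,\|\delta_T\|.
\end{equation*}
With $C=32eC_0^2/\pi$ we conclude that
\begin{equation}\label{rank}
\sum_{j\in T}(1-r_j^2)\leq C\,k(T)\qquad(T\subset[n]).
\end{equation}
The case $T=[n]$ is~\eqref{const}.

Now $k$ is the rank function of the matroid whose bases are the complements of the $m$-sets $S$ with $\det\A_S\neq0$. Let $\mathcal P$ be the convex hull of the indicators of these complements. Edmonds' theorem~\cite{Edmonds70} states that a vector $x\geq0$ with $\sum_{j\in T}x_j\leq k(T)$ for all $T$ is dominated by a point of $\mathcal P$. By~\eqref{rank}, some $b\in\mathcal P$ satisfies $1-r_j^2\leq Cb_j$ for all $j$. Let $b^*$ be the midpoint of $b$ and a point in the relative interior of $\mathcal P$. Then $b^*$ is in the relative interior, and $1-r_j^2\leq2Cb_j^*$.

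For normal sources with variances $e^{u_i}$, the Cauchy--Binet formula shows that $e^{-2I(X_j^*;\A X^*)}$ is the probability that $j\notin S$, when $S$ is drawn with probability proportional to $(\det\A_S)^2\exp\sum_{i\in S}u_i$. The mean of a full exponential family on a finite set ranges over the relative interior of the convex hull of that set. So, as in~\cite{Barthe98}, one can choose $u$ for which these probabilities are the $b_j^*$. This gives~\eqref{compare}.
\end{IEEEproof}

\subsection{Volume, with the sharp constant}

The matrix EPI has a counterpart for volumes~\cite{ZF98}. Let $\Omega_1,\ldots,\Omega_n$ be nonempty compact subsets of $\R$. Consider the Minkowski sums $B=\sum_ia_i\Omega_i$ and $B_{-j}=\sum_{i\neq j}a_i\Omega_i$ in $\R^m$.

\begin{theorem}\label{thm-vol}
For every real $m\times n$ matrix $\A$ of rank $m<n$,
\begin{equation}\label{vol}
\vol B\geq\frac1{n-m}\sum_{j=1}^n\vol B_{-j},
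\end{equation}
with equality when all the $\Omega_j$ are intervals.
\end{theorem}
With $n-1$ in place of $n-m$, this is known for arbitrary compact summands~\cite{FMMZ18}, following an argument for integer sets in~\cite{GMR10}. The gain comes from the classical tiling of a zonotope by parallelotopes~\cite{Shephard74}, which we construct as needed.
\begin{IEEEproof}
Let $[l_j,u_j]$ be the convex hull of $\Omega_j$, and let $Q=\prod_j[l_j,u_j]$. Up to scaling, $\ker\A$ has finitely many nonzero vectors of minimal support. Choose $c\in\R^n$ orthogonal to none of them. Then for each $\nu\in\R^m$, the columns $a_j$ with $c_j=\nu^ta_j$ are linearly independent.

For $y\in\A Q$, minimize $c^tx$ subject to $x\in Q$ and $\A x=y$. By linear programming duality, there is a $\nu$ such that all the minimizers lie in the face $Q_\nu$ of $Q$ on which $(c-\A^t\nu)^tx$ is least. The columns of the free coordinates of $Q_\nu$ are linearly independent. So the minimizer $x(y)$ is unique, and at most $m$ of its coordinates are not endpoints.

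Conversely, every point $x$ of every $Q_\nu$ equals $x(\A x)$. There are finitely many such faces, so $y\mapsto x(y)$ has a compact graph and is continuous. Call \emph{tiles} the images under $\A$ of the relative interiors of the distinct $m$-dimensional faces $Q_\nu$. The tiles are disjoint. On each tile, exactly $n-m$ coordinates of $x(y)$ are \emph{frozen} at an endpoint.

Fix $j$ and $w\in B_{-j}$. The continuous map $s\mapsto x_j(w+a_js)$ sends $[l_j,u_j]$ to itself, so it has a fixed point $s$. For $y=w+a_js$, we have $w=\sum_{i\neq j}a_ix_i(y)$. If fewer than $m$ of these $x_i(y)$ are non-endpoints, then $w$ lies in a fixed finite union of proper affine subspaces. So for almost every $w$, the point $y$ lies in a tile $P$ on which $j$ is frozen. Then $s$ is an endpoint determined by $P$. It belongs to $\Omega_j$, so $y\in B$. Therefore
\begin{equation*}
\vol B_{-j}\leq\sum_{P:\ j\text{ frozen on }P}\vol(B\cap P).
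\end{equation*}
Summing over $j$ gives~\eqref{vol}. For intervals, equality follows from the formula $\vol B=\sum_{|S|=m}|\det\A_S|\prod_{i\in S}(u_i-l_i)$ and the same formula for each $B_{-j}$.
\end{IEEEproof}

\section{Application to Overloaded Mixtures}

Let $n$ independent complex sources reach $m<n$ antennas as $Y=\HH X$, without noise. The matrix $\HH$ has i.i.d.\ circularly symmetric normal entries, is independent of $X$, and is known to the receiver. Almost surely no source is recoverable. The information available about source $j$, when the others are not decoded, is $I(X_j;Y\mid\HH)$.

\begin{theorem}
For all sources with densities, finite variances and finite entropies,
\begin{equation}\label{rate}
\frac1n\sum_{j=1}^nI(X_j;Y\mid\HH)\geq\sum_{k=n-m}^{n-1}\frac1k.
\end{equation}
For zero-mean sources, equality holds if and only if they are circularly symmetric normal with a common variance.
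\end{theorem}
\begin{IEEEproof}
The matrix $\A=(\HH\HH^\dag)^{-1/2}\HH$ is Haar, and replacing $\HH$ by $\A$ does not change the mutual informations. Write $\A_{-j}=\K_{-j}^{1/2}\U_{-j}$ as in Section~\ref{random}. Then
\begin{equation*}
I(X_j;Y\mid\HH)=\bar h([n])-\bar h([n]\setminus\{j\})-\E\log\det\K_{-j}.
\end{equation*}
Here $\det\K_{-j}=1-\|a_j\|^2$ has the $\mathrm{Beta}(n-m,m)$ law. So $-\E\log\det\K_{-j}$ is the right side of~\eqref{rate}. Average over $j$ and apply Theorem~\ref{thm-complex}.
\end{IEEEproof}

Thus equal-power normal signaling is the worst choice for this criterion, at every finite size. The results also have two consequences for source extraction:
\begin{itemize}
\item For i.i.d.\ non-normal sources, draw an $m\times n$ Haar extraction matrix on the whitened observations. The term $\mathcal C_h$ of the contrast function in~\cite{RZ19} then has mean $\bar h([n])-mh(X_1)$. This is zero for $n=m$, and by Theorems~\ref{thm-haar}--\ref{thm-complex} it increases strictly with each added source.
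\item For any real matrix of rank $m\geq(1-\epsilon)n$ and any independent real sources with densities, \eqref{const} shows that at least half of the sources satisfy $I(X_j;\A X)\geq\frac12\log\frac1{2C\epsilon}$. This holds even when none of them is recoverable.
\end{itemize}

\end{document}
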